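# Triple perturbations generically identify feedback loops and direct edges in stochastic linear effects models

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Linear effects models infer a signaling network from a phenotype that adds up unknown, signed contributions of the perturbed genes. Tiuryn and Szczurek (2019) proved that perturbing up to three genes at a time identifies such a model. They also proved that the network must be assumed acyclic and transitively closed. The wiring of feedback loops, and the difference between direct and indirect regulation, therefore remain invisible.

**Results:** We remove both restrictions in a model where each edge transmits a perturbation independently, with an unknown probability. Take any directed graph and any parameters outside an algebraic hypersurface. The means of two phenotypes under single, double and triple perturbations then determine the graph, all edge probabilities and all contributions, among all models with no more edges. The mean and variance of one phenotype do the same. For some graphs, neither two means under single and double perturbations nor one mean under all perturbations suffices. With two generic phenotypes, incorrect acyclic models with nonzero contributions are excluded however many edges they have. Finally, under a degree bound and explicit margin conditions, two phenotypes from a random off-target screen reveal the graph with polynomially many experiments and in polynomial time, even if some hits go unrecorded.

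## 1 Introduction

A perturbation screen knocks down genes of a signaling network and records a downstream phenotype, such as the rate of infection by a pathogen. The states of the signaling proteins are not measured. One would nevertheless like to learn the wiring: which protein acts directly on which, how strongly, and where the signal feeds back.

Nested effects models (Markowetz *et al.*, 2005) and linear effects models (LEMs; Szczurek and Beerenwinkel, 2016) were designed for such data. In a LEM, a perturbation spreads along every edge, and the phenotype is the sum of the contributions of the genes reached. Tiuryn and Szczurek (2019) allowed contributions of either sign and showed that single, double and triple perturbations identify the model. Their Theorem 4 also states that transitive closure and acyclicity are necessary. If every edge always transmits, a shortcut has no effect, and the genes of a cycle always respond together. In their analysis of *Bartonella henselae* infection, one of the fitted models accordingly reduces the eight genes to two unresolved cycles.

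Existing ways of resolving such structure use richer measurements. Dynamic nested effects models require time series (Anchang *et al.*, 2009; Fröhlich *et al.*, 2011). Results for linear networks with feedback use the responses of individual nodes (Gross and Blüthgen, 2020; Hyttinen *et al.*, 2012). Srivatsa *et al.* (2018) made the hits of a small interfering RNA (siRNA) probabilistic, but kept propagation deterministic.

Propagation along independently failing edges is the independent cascade model (Kempe *et al.*, 2003). Its networks have been learned from activation times (Chen *et al.*, 2021; Netrapalli and Sanghavi, 2012), from partially observed activation times (Lokhov, 2016), and from final sets of active nodes (Amin *et al.*, 2014). Feng and Chen (2021) studied its identifiability with hidden confounders. These works all observe individual nodes, whereas a phenotypic screen supplies only sums with unknown weights.

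Here we prove that two such sums are generically enough, with the same experiments that Tiuryn and Szczurek use. The result holds for every directed graph, against all alternatives with no more edges. In particular, neither the number of phenotypes nor the number of genes targeted together has to grow with the size of the network or the length of its cycles.

The difficulty lies in global uniqueness. A Jacobian of full rank only gives finitely many solutions at a generic point, and cycles can produce more than one: a directed cycle in a Gaussian structural equation model generically has two (Drton *et al.*, 2011). There is also no leaf from which to start an induction. We use the fact that, in certain experiments, the effect of strengthening an edge can be computed from the data alone. Any correspondence between two models with equal data is then forced to strengthen the same edge in both.

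## 2 Stochastic linear effects models

Let $V=\{1,\dots,n\}$, $n\ge2$, be the set of genes. A *stochastic LEM* with $D$ phenotypes is a pair $\theta=(\beta,p)$. The matrix $\beta\in\mathbb R^{n\times D}$ has as its row $\beta_g$ the contributions of gene $g$. For distinct genes $a,v$, the number $p_{av}\in[0,1]$ is a *transmission probability*, and $q_{av}=1-p_{av}$. The *graph* of the model is the edge set $G=\{(a,v):p_{av}>0\}$. An edge with $p_{av}=1$ is called *sure*.

An experiment targets a set $X\subseteq V$. In a given cell, each edge $e$ is *live* with probability $p_e$, independently of the others. Let $V_X$ be the set of genes reachable from $X$ along live edges, including $X$. The phenotype of the cell and its mean are

$$S_X=\sum_{g\in V_X}\beta_g,\qquad f(X)=\mathbb E\,S_X. \tag{1}$$

The enhanced LEMs of Tiuryn and Szczurek are the acyclic, transitively closed models with nonzero contributions and only sure edges.

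We consider two kinds of readout $m(X)$:

- **(R1)** $D\ge2$ and $m(X)=f(X)$.
- **(R2)** $D=1$ and $m(X)=(\mathbb E S_X,\mathbb E S_X^2)$, which is equivalent to the mean and the cell-to-cell variance.

The *triple data* of a model are

$$\Phi(\theta)=\big(m(X)\big)_{1\le|X|\le3}.$$

For a graph $G$, let $\Omega_G=\mathbb R^{n\times D}\times(0,1)^G$, with $p_e=0$ for $e\notin G$. A statement holds for *generic* $\theta\in\Omega_G$ if it holds outside the zero set of a nonzero polynomial. Such a statement holds for Lebesgue-almost every $\theta$.

All propositions and theorems are proved in the Supplementary Material below.

### 2.1 Three properties of the triple data

The map $\Phi$ is polynomial, so it is defined for all real $p$. When all $p_e<1$ we also use the coordinates

$$t_e=-\ln(1-p_e)\in\mathbb R,$$

and write $\partial_e=\partial/\partial t_e$. Let $\Theta$ be the space of all $(\beta,t)$, with one coordinate $t_e$ for every ordered pair of distinct genes. Let $\Theta_G$ be the subspace on which $t_e=0$ for $e\notin G$.

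For an ordered pair $e=(a,v)$, let $\Phi_e$ be the part of the triple data indexed by

$$\mathcal E_e=\{X:v\in X,\ |X|\le3\}\ \cup\ \{X:a\in X,\ |X|\le2\}.$$

**Proposition 1.** *Let $e=(a,v)$. If $X$ contains $a$ or $v$, then*

$$\partial_e m(X)=m(X\cup\{v\})-m(X). \tag{2}$$

*Hence there is a linear map $L_e$, independent of the model, such that $\partial_e\Phi_e=L_e\Phi$ on $\Theta$.*

Put $\omega_g=\beta_g$ under (R1) and $\omega_g=(\beta_g,\beta_g^2)$ under (R2). Call $\beta$ *separated* if the vectors $\omega_g$ are pairwise linearly independent. Call $\theta\in\Theta$ *regular* if $\beta$ is separated and, for every ordered pair $e$, the differential $d\Phi_e(\theta)$ is injective on all of $\Theta$.

**Proposition 2.** *For every graph $G$, the points of $\Theta_G$ that are not regular lie in the zero set of a polynomial in $(\beta,p)$ that does not vanish identically on $\Theta_G$.*

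The third property says that a constant shift of edge strengths cannot be compensated by changing the contributions.

**Proposition 3.** *Let $\beta'$ be separated and $z\in\mathbb R^G$. If $\Phi(\beta,t)=\Phi(\beta',t+z)$ for all $t\in\mathbb R^G$, then $z=0$ and $\beta'=\beta$.*

### 2.2 Identifiability of networks with feedback

**Theorem 1.** *Let $G$ be any directed graph on $V$, and let the readout be (R1) or (R2). For generic $\theta\in\Omega_G$, the only stochastic LEM with at most $|G|$ edges and triple data $\Phi(\theta)$ is $\theta$ itself.*

Only the true model is assumed generic. The alternative may have a different graph, sure edges or zero contributions.

The idea of the proof is as follows. If the theorem failed, there would be a local diffeomorphism $\psi$ sending each model in an open set to a different model with the same data. Propositions 1 and 2 force $\psi$ to preserve $\partial_e$ for every $e\in G$. Thus the two graphs coincide and $\psi$ shifts the edge strengths, which Proposition 3 excludes. The use of vector fields preserved by an equivalence resembles the similarity transformation method of systems theory (Vajda *et al.*, 1989). Here the vector fields act on the parameters and come from Equation (2).

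The bound on the number of edges is the one needed for model selection by the Bayesian Information Criterion.

**Corollary 1.**

*(i) Under (R1) or (R2), one can remove a null set from each $\Omega_G$ so that $\Phi$ is injective on the union of the remaining sets over all directed graphs.*

*(ii) Under (R1), let $\theta\in\Omega_G$ be generic. Suppose that each $f(X)$ with $1\le|X|\le3$ is measured $N$ times, with independent $\mathcal N(0,\sigma^2I)$ errors. Minimize*

$$\sigma^{-2}\,(\text{residual sum of squares})+|H|\ln N$$

*over all graphs $H$, all $p\in[0,1]^H$, and all contributions in a fixed compact set containing the true ones. As $N\to\infty$, the selected graph is $G$ with probability tending to one, and the estimate converges to $\theta$ in probability.*

### 2.3 Acyclic alternatives

Against acyclic alternatives we need neither generic transmission probabilities nor a bound on the number of edges. Call a model *normalized* if its sure edges form a transitively closed graph. Normalizing a model does not change its responses, and a model without sure edges is already normalized.

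**Theorem 2.** *Let $D=1$. Consider two normalized acyclic stochastic LEMs with a common topological order, at least one of which has no zero contribution. If their means agree for all $|X|\le3$, then the models are equal.*

There is no exceptional set in Theorem 2. A second phenotype removes the assumption of a common order.

**Theorem 3.** *Let $D\ge2$, and let $p$ be normalized with no sure edge on a directed cycle. Fix the first column of $\beta$. Whenever the second column lies outside a certain finite union of hyperplanes, the following holds. Every normalized acyclic model with no zero entry in its contribution matrix, and with the same means as $(\beta,p)$ for $|X|\le3$, is equal to $(\beta,p)$.*

In particular, if the true network contains a cycle, then no such acyclic model fits the data, however dense it is.

## 3 Sensitivity to the readout and the experimental setup

Neither the number of phenotypes nor the number of simultaneous targets in case (R1) of Theorem 1 can be lowered in general.

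**Example 1 (one mean is not enough).** Take two genes and a single edge $(a,b)$ of probability $x\in(0,1)$, with scalar contributions $\beta_a,\beta_b>0$. Reverse the edge and put

$$\beta'_a=\beta_a+x\beta_b,\qquad \beta'_b=(1-x)\beta_b,\qquad p'_{ba}=\frac{x\beta_b}{\beta_a+x\beta_b}.$$

The two models have the same mean in every experiment.

**Example 2 (two means under pairs are not enough).** Let $D=2$. Take three genes $a,b,c$ and the edges $(a,b),(b,a),(a,c),(b,c)$. Put $x=q_{ac}$, $y=q_{bc}$ and

$$u_1=\beta_a+p_{ab}\beta_b,\qquad u_2=\beta_b+p_{ba}\beta_a,$$
$$s_1=x(1-p_{ab}+p_{ab}y),\qquad s_2=y(1-p_{ba}+p_{ba}x).$$

Then $(u_1,u_2,\beta_c,s_1,s_2,x,y)$ are smooth coordinates on $\Omega_G$, with

$$p_{ab}=\frac{1-s_1/x}{1-y},\qquad p_{ba}=\frac{1-s_2/y}{1-x}.$$

We have $f(\{c\})=\beta_c$, $f(\{a,c\})=u_1+\beta_c$ and $f(\{a\})=u_1+(1-s_1)\beta_c$, and likewise for $b$. Among the single and double perturbations, only one depends on $(x,y)$:

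$$f(\{a,b\})=\beta_c+B\,\Gamma,\qquad B=[\,u_1\ \ u_2\ \ {-\beta_c}\,],\qquad 
\Gamma=\Big(\frac{q_{ba}}{1-p_{ab}p_{ba}},\ \frac{q_{ab}}{1-p_{ab}p_{ba}},\ xy\Big)^{T}.$$

Set $s_1=s_2=1/4$. At $x=y=1/3$ we get $p_{ab}=p_{ba}=3/8$ and $\Gamma=(8/11,8/11,1/9)^T$. At $x=y=2/5$ we get $p_{ab}=p_{ba}=5/8$ and $\Gamma=(8/13,8/13,4/25)^T$. Choose $B$ of rank two with kernel spanned by the difference of these vectors, which is proportional to $(3600,3600,-1573)^T$. The two models then agree on all singles and pairs.

At the first point, the derivative of $\Gamma$ in $(x,y)$ has image spanned by $(1,-1,0)^T$ and $(378,378,-121)^T$. This plane does not contain $\ker B$, so the derivative of $B\Gamma$ in $(x,y)$ is invertible there. By the implicit function theorem, every model near the second point has a twin near the first. Identifiability thus fails on an open subset of $\Omega_G$.

Although one mean need not orient the edges, it can still distinguish direct from indirect interactions. Call a graph *oriented* if it has no cycle of length two. Longer cycles are allowed.

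**Theorem 4.** *Let $D=1$ and let $G$ be oriented. For generic $\theta\in\Omega_G$ the following holds. Suppose that $\theta'$ has an oriented graph $H$ with $|H|\le|G|$, and has the same means as $\theta$ for $|X|\le3$. Then the same pairs of genes are adjacent in $H$ and in $G$. If $H=G$, then $\theta'=\theta$.*

## 4 Application to random off-target screens

Off-target effects produce combinatorial perturbations without a planned design, but predictions of these effects miss some hits. We model a screen by independent experiments of the following kind, with $D=2$.

Each gene enters a *recorded* set $X$ with probability $\rho$. Each gene $g$ enters an *unrecorded* set $U$ with an unknown probability $\ell_g$. All these choices are independent. We observe $X$ and

$$Y=S_{X\cup U}+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I),$$

where the error is independent of everything else. The *neighbors* of a gene are its parents and its children.

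**Theorem 5.** *Fix an integer $\Delta\ge1$ and $\rho,\eta\in(0,1/2]$. Suppose that:*

- *every gene has at most $\Delta$ neighbors;*
- *$\eta\le p_e\le1-\eta$ for every edge, and $\ell_g\le1-\eta$ for every gene;*
- *the entries of $\beta$ lie in $[-1,1]$, and $|\det(\beta_a,\beta_b)|\ge\eta$ for all adjacent $a,b$.*

*There is a constant $K=K(\Delta,\rho,\eta)$ such that, for $0<\delta<1$, any $N\ge K(n^2+\sigma^2)\ln(n/\delta)$ experiments suffice to recover the directed graph exactly with probability at least $1-\delta$. The algorithm runs in time $Nn^{O(\Delta)}$.*

The graph may contain cycles of any length. The algorithm examines experiments in which the neighbors of two genes happen to be hit, so that the two genes are cut off from the rest of the network. Its search over candidate neighborhoods follows the approach of Bresler *et al.* (2013) for Markov random fields.

## 5 Discussion and conclusions

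The restriction of LEMs to transitively closed acyclic graphs comes from the assumption that propagation never fails. Once edges can fail, the same experiments and two aggregate phenotypes generically determine the complete wiring as the unique sparsest explanation of the data. No time course and no measurement of an individual signaling protein is needed.

The results have several limits. Theorem 1 does not exclude a cyclic alternative with strictly more edges. By Corollary 1 such an alternative would lie in a null set of its own parameter space, but we do not know whether it can exist for a generic true model. Theorem 1 also gives no efficient algorithm and no finite-sample error bound. Theorem 5 gives both for the graph under a different design, but its constant $K$ is exponential in $\Delta$ and large when $\rho$ is small. Finally, edges are assumed to fail independently, recorded hits are assumed effective, and we have not tested the model on experimental data.

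## References

Améndola,C. *et al.* (2020) Structure learning for cyclic linear causal models. In *Proc. UAI*.

Amin,K. *et al.* (2014) Learning from contagion (without timestamps). In *Proc. ICML*.

Anchang,B. *et al.* (2009) Modeling the temporal interplay of molecular signaling and gene expression by using dynamic nested effects models. *Proc. Natl. Acad. Sci. USA*, **106**, 6447–6452.

Bresler,G. *et al.* (2013) Reconstruction of Markov random fields from samples: some observations and algorithms. *SIAM J. Comput.*, **42**, 563–578.

Chen,W. *et al.* (2021) Network inference and influence maximization from samples. In *Proc. ICML*.

Drton,M. *et al.* (2011) Global identifiability of linear structural equation models. *Ann. Statist.*, **39**, 865–886.

Feng,S. and Chen,W. (2021) Causal inference for influence propagation: identifiability of the independent cascade model. arXiv:2107.04224.

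Fröhlich,H. *et al.* (2011) Fast and efficient dynamic nested effects models. *Bioinformatics*, **27**, 238–244.

Gross,T. and Blüthgen,N. (2020) Identifiability and experimental design in perturbation studies. bioRxiv, doi:10.1101/2020.02.03.931816.

Hyttinen,A. *et al.* (2012) Learning linear cyclic causal models with latent variables. *J. Mach. Learn. Res.*, **13**, 3387–3439.

Kempe,D. *et al.* (2003) Maximizing the spread of influence through a social network. In *Proc. KDD*, 137–146.

Lokhov,A.Y. (2016) Reconstructing parameters of spreading models from partial observations. In *Adv. Neural Inf. Process. Syst.*, 3467–3475.

Markowetz,F. *et al.* (2005) Non-transcriptional pathway features reconstructed from secondary effects of RNA interference. *Bioinformatics*, **21**, 4026–4032.

Netrapalli,P. and Sanghavi,S. (2012) Finding the graph of epidemic cascades. arXiv:1202.1779.

Srivatsa,S. *et al.* (2018) Improved pathway reconstruction from RNA interference screens by exploiting off-target effects. *Bioinformatics*, **34**, i519–i527.

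Szczurek,E. and Beerenwinkel,N. (2016) Linear effects models of signaling pathways from combinatorial perturbation data. *Bioinformatics*, **32**, i297–i305.

Tiuryn,J. and Szczurek,E. (2019) Learning signaling networks from combinatorial perturbations by exploiting siRNA off-target effects. *Bioinformatics*, **35**, i605–i614.

Vajda,S. *et al.* (1989) Similarity transformation approach to identifiability analysis of nonlinear compartmental models. *Math. Biosci.*, **93**, 217–248.

van den Dries,L. (1998) *Tame Topology and O-minimal Structures*. Cambridge University Press.

## Supplementary Material

A polynomial identity that holds for probabilities in $[0,1]$ holds for all real values. We use this whenever a probabilistic formula is evaluated at a negative $p_e$.

### S1 Proof of Proposition 1

If $v\in X$, the state of $e$ does not affect $V_X$, and both sides of (2) vanish.

Suppose that $a\in X$ and $v\notin X$. Let $m^0(X)$ be the readout with $e$ deleted. When $e$ is live, $V_X=V_{X\cup\{v\}}$, and the latter set does not depend on the state of $e$. Hence

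$$m(X)=(1-p_e)\,m^0(X)+p_e\,m(X\cup\{v\}).$$

Since $\partial_e=(1-p_e)\,\partial/\partial p_e$, we obtain

$$\partial_em(X)=(1-p_e)\big(m(X\cup\{v\})-m^0(X)\big)=m(X\cup\{v\})-m(X).$$

For $X\in\mathcal E_e$ we have $|X\cup\{v\}|\le3$, so the right side of (2) is a fixed linear function of $\Phi$. ∎

### S2 Proof of Proposition 2

We compute the rank at the empty graph, as Améndola *et al.* (2020) did for linear models. Let $\beta$ be separated and $t=0$. Under (R2), replace each second moment by the variance. This is an invertible change of coordinates for each $X$ and does not affect ranks.

Take a tangent vector $(\dot\beta,\xi)\in\Theta$. Put $\zeta_g=\dot\beta_g$ under (R1) and $\zeta_g=(\dot\beta_g,0)$ under (R2). If $(c,d)$ is the only edge, it affects experiment $X$ only when $c\in X$ and $d\notin X$. In that case it adds $p_{cd}\beta_d$ to the mean and, under (R2), $p_{cd}q_{cd}\beta_d^2$ to the variance. The derivative of the readout along $(\dot\beta,\xi)$ is therefore

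$$\sum_{g\in X}\zeta_g+\sum_{c\in X,\ d\notin X}\xi_{cd}\,\omega_d=\sum_{g\in X}s_g-\sum_{\{c,d\}\subseteq X}k_{cd}, \tag{3}$$

where the last sum is over two-element subsets and

$$s_g=\zeta_g+\sum_{d\ne g}\xi_{gd}\,\omega_d,\qquad k_{cd}=\xi_{cd}\,\omega_d+\xi_{dc}\,\omega_c.$$

Let $e=(a,v)$ and suppose that (3) vanishes on $\mathcal E_e$. Then, in turn:

1. $X=\{v\}$ gives $s_v=0$.
2. $X=\{v,c\}$ gives $s_c=k_{vc}$ for $c\ne v$.
3. $X=\{v,c,d\}$ gives $k_{cd}=0$ for distinct $c,d\ne v$.
4. $X=\{a\}$ gives $s_a=0$.
5. $X=\{a,c\}$ gives $s_c=k_{ac}=0$ for $c\ne a,v$.

Thus all $s_g$ and all $k_{cd}$ vanish. Since $\omega_c$ and $\omega_d$ are independent, $\xi=0$. It follows that $\dot\beta=0$, so $(\beta,0)$ is regular.

For each $e$, form the sum of squares of the full-column minors of the Jacobian of $\Phi_e$ in the coordinates $(\beta,p)$. Multiply these sums together and by the Gram determinants of all pairs $\omega_c,\omega_d$. The resulting polynomial is nonzero exactly at the regular points of $\Theta$. Every $\Theta_G$ contains $(\beta,0)$, so the polynomial does not vanish identically on it. ∎

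### S3 Proof of Proposition 3

Put $r_e=1-\exp(-z_e)<1$ for $e\in G$, and $r_e=0$ otherwise.

For an experiment $X$, choose $t_e=0$ on the edges with tail in $X$, and $t_e=-z_e$ on all other edges of $G$. In the first model no edge leaves $X$. Its mean is thus $\sum_{g\in X}\beta_g$, and its variance is zero. In the second model, an edge has transmission probability $r_e$ if its tail is in $X$, and zero otherwise. For $X=\{a\}$, equality of the means gives

$$\beta_a=\beta'_a+\sum_{d\ne a}r_{ad}\,\beta'_d. \tag{4}$$

*Claim. If $r_{av}\ne0$, then $v$ has no child in $G$ other than possibly $a$.*

Suppose that $(v,w)\in G$ with $w\ne a$. Take $X=\{a\}$ and modify the above choice of $t_{vw}$ so that this edge has probability $1/2$ in the second model. The mean of the first model is unchanged, because still no edge leaves $a$. The mean of the second changes by

$$\tfrac12\,r_{av}(1-r_{aw})\,\beta'_w\ne0.$$

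This contradiction proves the claim.

Now suppose that $r_{av}\ne0$. By the claim, $r_{vd}=0$ for $d\ne a$. The experiment $X=\{a,v\}$ therefore gives

$$\beta_a+\beta_v=\beta'_a+\beta'_v+\sum_{d\ne a,v}r_{ad}\,\beta'_d.$$

Subtracting this from the sum of the equations (4) for $a$ and for $v$, we obtain

$$r_{av}\,\beta'_v+r_{va}\,\beta'_a=0. \tag{5}$$

Under (R1), this contradicts the independence of $\beta'_a$ and $\beta'_v$.

Under (R2), we have $\beta'_v\ne0$, so (5) gives $r_{va}\ne0$. By the claim, $v$ is the only child of $a$. For $X=\{a\}$, the second model then has variance $r_{av}(1-r_{av})(\beta'_v)^2\ne0$, whereas the first has variance zero. This is again a contradiction.

Hence $r=0$, so $z=0$, and (4) gives $\beta=\beta'$. ∎

### S4 Proof of Theorem 1

We use four standard facts (van den Dries, 1998, Chapters 2, 6 and 7):

- A projection of a semialgebraic set is semialgebraic.
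- A semialgebraic subset of $\mathbb R^k$ with empty interior lies in the zero set of a nonzero polynomial.
- A semialgebraic family of nonempty sets has a semialgebraic choice function.
- A semialgebraic map on a nonempty open set is continuously differentiable on some nonempty open subset.

Fix a graph $H$ with $|H|\le|G|$, and put $\overline\Omega_H=\mathbb R^{n\times D}\times[0,1]^H$. In the coordinates $(\beta,p)$, the set

$$\mathcal B_H=\{\theta\in\Omega_G:\ \Phi(\theta')=\Phi(\theta)\text{ for some }\theta'\in\overline\Omega_H,\ \theta'\ne\theta\}$$

is semialgebraic. There are finitely many graphs $H$, so it suffices to show that $\mathcal B_H$ has empty interior.

Suppose otherwise. Then there are a nonempty open set $O\subseteq\Omega_G$ and a continuously differentiable map $\psi:O\to\overline\Omega_H$ such that

$$\Phi(\psi(\theta))=\Phi(\theta)\quad\text{and}\quad\psi(\theta)\ne\theta\qquad\text{for all }\theta\in O. \tag{6}$$

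By Proposition 2 we may assume that all points of $O$ are regular.

*Step 1: the alternative may be taken regular.* The differential of $\Phi$ is injective on $O$. By (6) and the chain rule, so is the differential of $\psi$. Hence $nD+|G|\le nD+|H|$, and the two dimensions are equal. By the inverse function theorem, $\psi$ is a local diffeomorphism. Its image is open in $\mathbb R^{n\times D}\times\mathbb R^H$ and so lies in $\Omega_H$. Applying Proposition 2 to $H$, we shrink $O$ so that all points of $\psi(O)$ are regular. From now on we use the coordinates $(\beta,t)$ on both sides.

*Step 2: $\psi$ preserves each edge direction.* Let $e\in G$, and let $\mathbf 1_e\in\Theta$ be the unit vector of the coordinate $t_e$. Differentiate $\Phi_e\circ\psi=\Phi_e$ with respect to $t_e$. Applying Proposition 1 first at $\theta$ and then at $\psi(\theta)$, we get

$$d\Phi_e(\psi(\theta))\,[\partial_e\psi(\theta)]=L_e\Phi(\theta)=L_e\Phi(\psi(\theta))=d\Phi_e(\psi(\theta))\,[\mathbf 1_e].$$

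The last equality is valid whether or not $e\in H$, because Proposition 1 holds on all of $\Theta$. Since $\psi(\theta)$ is regular,

$$\partial_e\psi(\theta)=\mathbf 1_e. \tag{7}$$

The values of $\psi$ lie in $\Theta_H$, so (7) implies $e\in H$. Thus $G\subseteq H$, and therefore $G=H$.

*Step 3: $\psi$ is a shift.* Fix $\beta$ and an open box of vectors $t\in\mathbb R^G$ with $(\beta,t)\in O$. By (7), on this box

$$\psi(\beta,t)=(\beta',t+z)$$

for constant $\beta'$ and $z$, and $\beta'$ is separated. Hence $\Phi(\beta,t)=\Phi(\beta',t+z)$ on the box. Both sides are polynomials in the variables $\exp(-t_e)$, so the identity holds on all of $\mathbb R^G$. Proposition 3 gives $z=0$ and $\beta'=\beta$, contradicting (6). ∎

### S5 Proof of Corollary 1

(i) Remove from each $\Omega_G$ the exceptional set of Theorem 1. If two of the remaining models have the same data, apply the theorem to one whose number of edges is at least that of the other.

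(ii) Let $\bar Y$ be the vector of averaged measurements. Up to a term independent of the candidate $\theta'$, the score equals

$$N\sigma^{-2}\|\bar Y-\Phi(\theta')\|^2+|H|\ln N.$$

The true model has score $O_P(1)+|G|\ln N$. Hence, with probability tending to one, the selected graph has at most $|G|$ edges. Moreover, the estimate satisfies $\|\bar Y-\Phi(\hat\theta)\|^2=O_P(\ln N/N)$, so $\Phi(\hat\theta)\to\Phi(\theta)$ in probability.

The candidates with at most $|G|$ edges form a compact set, in which $\theta$ is the only preimage of $\Phi(\theta)$. Therefore $\hat\theta\to\theta$ in probability. Once $\hat\theta$ is close enough to $\theta$, the selected graph contains $G$, and so equals $G$. ∎

### S6 Proof of Theorem 2

Let the models be $(\beta,p)$ and $(\beta',p')$, with all $\beta_g\ne0$. List the genes so that, in both models, every edge leads from a later gene to an earlier one. Assume inductively that the contributions and transmission probabilities agree within an initial segment $W$, possibly empty. Let $a$ be the next gene.

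For $g\in W$, let $A_g$ be the random set of genes of $W$ from which $g$ is reachable along live edges, including $g$. Its law is the same in both models. For $A\subseteq W$ put

$$u(A)=\prod_{c\in A}q_{ac},\qquad u'(A)=\prod_{c\in A}q'_{ac}.$$

For $X\subseteq W$ we have

$$f(X\cup\{a\})=\beta_a+\sum_{g\in W}\beta_g\Big(1-\mathbb E\big[u(A_g)\,\mathbf 1\{A_g\cap X=\emptyset\}\big]\Big), \tag{8}$$

and similarly for the second model. Let $T\subseteq W$ have one or two elements. Sum (8) over $X\subseteq T$ with signs $(-1)^{|X|+1}$ and compare the models. This uses experiments of size at most three and gives

$$\sum_{g\in W}\beta_g\,\mathbb E\big[(u-u')(A_g)\,\mathbf 1\{T\subseteq A_g\}\big]=0. \tag{9}$$

We claim that $u(A_g)=u'(A_g)$ almost surely for every $g\in W$. Otherwise, let $b$ be the earliest gene for which this fails, and take $T=\{b,c\}$ in (9), allowing $c=b$. Terms with $g$ earlier than $b$ vanish by the choice of $b$. Terms with $g$ later than $b$ vanish because $b\notin A_g$. Since $\beta_b\ne0$,

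$$\mathbb E\big[(u-u')(A_b)\,\mathbf 1\{c\in A_b\}\big]=0\qquad\text{for all }c\in W. \tag{10}$$

Let $W_0=\{c\in W:q_{ac}q'_{ac}>0\}$. If $c\in W\setminus W_0$, then one of $u,u'$ vanishes on all sets containing $c$. By (10) and nonnegativity, the other vanishes almost surely on the event $c\in A_b$. So $u(A_b)=u'(A_b)=0$ almost surely on the event $A_b\not\subseteq W_0$.

Multiply (10) by $\ln q_{ac}-\ln q'_{ac}$ and sum over $c\in W_0$. This gives

$$\mathbb E\big[(u(A_b)-u'(A_b))(\ln u(A_b)-\ln u'(A_b))\,;\ A_b\subseteq W_0\big]=0.$$

As in the usual uniqueness argument for exponential families, the integrand is nonnegative and vanishes only where $u(A_b)=u'(A_b)$. This contradicts the choice of $b$ and proves the claim.

We now show that $q_{av}=q'_{av}$, going through $v\in W$ from the latest to the earliest. Let $P=\{c\in W:p_{cv}=1\}$. With positive probability only the sure edges are live, and then $A_v=P\cup\{v\}$ by normalization. Hence

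$$q_{av}\,u(P)=q'_{av}\,u'(P).$$

The genes of $P$ are later than $v$, so $u(P)=u'(P)$. If this number is nonzero, cancel it. If it is zero, some $c\in P$ has $p_{ac}=p'_{ac}=1$, and normalization gives $q_{av}=q'_{av}=0$.

Finally, (8) with $X=\emptyset$ gives $\beta_a=\beta'_a$. This completes the induction. ∎

### S7 Proof of Theorem 3

For transmission probabilities $p$, let $\mathcal L(p)$ be the linear space of all vectors $(f(X))_{1\le|X|\le3}$ obtained from scalar contributions $\gamma\in\mathbb R^n$.

*Claim. If $p'$ is acyclic and $\mathcal L(p)\subseteq\mathcal L(p')$, then $p$ and $p'$ have a common topological order.*

Let $b$ be a leaf of $p'$. For $g\ne b$, let $\kappa_g$ be the probability under $p'$ that $g$ reaches $b$ along live edges. Every element of $\mathcal L(p')$, and hence of $\mathcal L(p)$, satisfies

$$f(\{b\})+f(\{g\})-f(\{b,g\})=\kappa_g\,f(\{b\}).$$

Apply this to $p$, with $\gamma$ the unit vector at a gene $h$. We get

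$$\Pr\nolimits_p(b\text{ and }g\text{ both reach }h)=\kappa_g\Pr\nolimits_p(b\text{ reaches }h).$$

Taking $h=b$ gives $\kappa_g=\Pr_p(g\text{ reaches }b)$. If $p_{bg}>0$, then taking $h=g$ gives $\kappa_g=1$. In that case $p$ has a path of sure edges from $g$ to $b$, which forms a cycle with $(b,g)$. This is excluded by assumption, so $b$ is a leaf of $p$ as well.

In both models $f(\{b\})$ now equals the contribution of $b$. Restricting to vectors with $f(\{b\})=0$ shows that the inclusion of spaces persists after $b$ is deleted from both models. The claim follows by induction on $n$.

By Theorem 2, for each ordering of $V$ there is at most one normalized acyclic model with nonzero contributions that respects the ordering and fits the first phenotype. Hence the first column of $\beta$ leaves at most $n!$ candidates $p'$.

Suppose that a candidate satisfies $\mathcal L(p)\not\subseteq\mathcal L(p')$. Then the vectors $\gamma$ whose responses under $p$ lie in $\mathcal L(p')$ form a proper subspace of $\mathbb R^n$. For each such candidate, exclude a hyperplane containing this subspace.

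If the second column avoids these hyperplanes, every alternative that fits the data has $\mathcal L(p)\subseteq\mathcal L(p')$. By the claim it shares a topological order with $p$. Theorem 2, applied to each column, shows that it equals $(\beta,p)$. ∎

### S8 Proof of Theorem 4

Let $m=f$ be the scalar mean. Proposition 1 holds with the same proof.

Let $J$ be an oriented graph and let $e$ be a pair such that $J\cup\{e\}$ is oriented. At least one such pair exists. Repeat the computation of Section S2 with $\omega_g=\beta_g\ne0$ and a tangent vector in $\Theta_{J\cup\{e\}}$. Again all $s_g$ and $k_{cd}$ vanish. At most one of $\xi_{cd},\xi_{dc}$ is allowed to be nonzero, so $k_{cd}=0$ forces both to be zero, and then $\dot\beta=0$. Thus, at a generic point of $\Theta_J$, all contributions are nonzero and $d\Phi_e$ is injective on $\Theta_{J\cup\{e\}}$ for every such $e$. We use this property in place of regularity.

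Fix an oriented $H$ with $|H|\le|G|$, and suppose that $\mathcal B_H$ has nonempty interior. The construction of $\psi$ and Step 1 of Section S4 are unchanged.

Let $e\in G$ be an edge whose reverse is not in $H$. Then $H\cup\{e\}$ is oriented, and both $\partial_e\psi$ and $\mathbf 1_e$ lie in $\Theta_{H\cup\{e\}}$. Step 2 therefore gives (7), and $e\in H$. So every adjacency of $G$ is an adjacency of $H$. Since $|H|\le|G|$, the adjacencies coincide.

If $H=G$, then (7) holds for all $e\in G$, and Step 3 leads to the identity $\Phi(\beta,t)=\Phi(\beta',t+z)$ with all $\beta'_g\ne0$. The argument of Section S3 up to (5) uses only the means and the fact that these contributions are nonzero. If $r_{av}\ne0$, then $r_{va}=0$ because $G$ is oriented, which contradicts (5). Hence $z=0$ and $\beta'=\beta$, contradicting (6).

Thus $\mathcal B_H$ has empty interior both when $H=G$ and when the adjacencies of $H$ and $G$ differ. ∎

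### S9 Proof of Theorem 5

Fix an ordered pair $(a,b)$. For $C\subseteq V\setminus\{a,b\}$ and $i,j\in\{0,1\}$, let

$$\mu_{ij}(C)=\mathbb E\big[Y\ \big|\ C\subseteq X,\ \mathbf 1\{a\in X\}=i,\ \mathbf 1\{b\in X\}=j\big].$$

Let $M(C)$ be the $2\times2$ matrix with columns

$$\mu_{11}-\mu_{01}\qquad\text{and}\qquad\mu_{01}+\mu_{10}-\mu_{00}-\mu_{11}.$$

*An isolated pair.* Let $C^*$ be the set of neighbors of $a$ or $b$ outside $\{a,b\}$, so $|C^*|\le2\Delta$. Suppose that $C\supseteq C^*$. All these neighbors are then hit, so the states of the genes outside $\{a,b\}$ do not depend on $i,j$. Put

$$u_a=(1-\ell_a)\prod_{c\ne a,b}q_{ca},\qquad u_b=(1-\ell_b)\prod_{c\ne a,b}q_{cb}.$$

If $a\notin X$, then $a$ stays unperturbed with probability $u_aq_{ba}$ when $b\in X$, and with probability $u_a(q_{ba}+p_{ba}u_b)$ when $b\notin X$. The same holds with the roles of $a$ and $b$ exchanged. Consequently

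$$M(C)=M^*:=\big[\,u_aq_{ba}\beta_a\ \ \ \ u_au_b(p_{ba}\beta_a+p_{ab}\beta_b)\,\big],$$

$$\det M^*=u_a^2\,u_b\,q_{ba}\,p_{ab}\det(\beta_a,\beta_b).$$

If $(a,b)\notin G$, the determinant is zero. If $(a,b)\in G$, then $u_a,u_b\ge\eta^\Delta$, so $|\det M^*|\ge\lambda:=\eta^{3\Delta+3}$.

*Estimation.* Put $\tau=\lambda/50$. For all pairs $(a,b)$ and all $|C|\le4\Delta$, estimate $\mu_{ij}(C)$ by the corresponding sample average, and form $\hat M(C)$.

There are at most $4n^{4\Delta+2}$ conditioning events, each of probability at least $\rho^{4\Delta+2}$. Given any of them, each coordinate of $Y$ is a variable in $[-n,n]$ plus an independent Gaussian error. After centering, it is sub-Gaussian with variance proxy $n^2+\sigma^2$.

For a sufficiently large $K(\Delta,\rho,\eta)$, the Chernoff bound and a union bound show that every event occurs at least $N\rho^{4\Delta+2}/2$ times, with probability at least $1-\delta/2$. The sub-Gaussian tail bound and a second union bound then give, with overall probability at least $1-\delta$,

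$$\|\hat M(C)-M(C)\|_{\max}\le\tau\qquad\text{for all }(a,b)\text{ and all }|C|\le4\Delta.$$

Assume that this holds.

*Decision.* Search for a set $C\subseteq V\setminus\{a,b\}$ with $|C|\le2\Delta$ such that

$$\|\hat M(C\cup C')-\hat M(C)\|_{\max}\le2\tau\qquad\text{for all }C'\subseteq V\setminus\{a,b\}\text{ with }|C'|\le2\Delta.$$

The set $C^*$ passes this test. For any $C$ that passes, taking $C'=C^*$ gives $\|\hat M(C)-M^*\|_{\max}\le3\tau$.

The entries of the two columns of $M^*$ are at most $1$ and $2$ in absolute value, respectively. Hence

$$|\det\hat M(C)-\det M^*|\le2(9\tau+9\tau^2)\le24\tau<\lambda/2.$$

Declaring $(a,b)$ an edge exactly when $|\det\hat M(C)|>\lambda/2$ is therefore correct for every ordered pair. Computing the averages and carrying out the searches takes time $Nn^{O(\Delta)}$. ∎
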